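\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{Exact optimality of the Gauss-Newton method under a majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semi-local convergence theorems bound the error of the Gauss-Newton method by a scalar majorant sequence. We prove a converse. When the majorant function and the quasi-regular bound are given by suitable power series, a scalar recursion gives exactly the smallest residual that any deterministic or randomized method can guarantee, in all normed spaces, with $k$ evaluations of the function and its derivative. In particular, Newton's method is exactly minimax optimal under the hypotheses of Kantorovich's theorem, for every $k$, and it is exactly optimal among deterministic methods under those of Smale's theorem. We also show that this fails for some other majorant functions, and that it fails by an exponential factor for Euclidean norms. There, two additional evaluations make Newton's method uniformly quadratically convergent on the whole Kantorovich class, the critical case included.

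\noindent
\textsc{AMSC: 65H10, 65J15, 65Y20, 90C30.}
\end{abstract}

\section{Introduction}\label{sec:int}

Let $X$ and $Y$ be finite-dimensional normed spaces. We study the convex composite problem
\begin{equation}\label{eq:p}
\min\; h(F(x)),
\end{equation}
in which $h:Y\to\mathbb{R}$ is convex with a nonempty set of minimizers $C$, and $F$ is a continuously differentiable map from a ball of $X$ into $Y$. Every solution of the inclusion
\begin{equation}\label{eq:cc}
F(x)\in C
\end{equation}
solves \eqref{eq:p}. The Gauss-Newton method for these problems was analyzed by Robinson \cite{Rob}, Burke and Ferris \cite{BF}, Li and Wang \cite{LW}, Li and Ng \cite{LN}, and Ferreira, Gon\c calves and Oliveira \cite{FGO}. For square systems with $C=\{0\}$ it is Newton's method. The results of \cite{FGO,LN} have the form of the theorems of Kantorovich \cite{KA} and Smale \cite{Sm,Wang}. From a majorant function for $F$ and a regularity bound one builds a scalar sequence $t_k\uparrow t_*$, and one proves that the iterates converge to a solution $x_*$ with
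\begin{equation}\label{eq:kant}
\|x_*-x_k\|\le t_*-t_k
\end{equation}
in every dimension and for every choice of norms.

The bound \eqref{eq:kant} in Kantorovich's theorem is sharp \emph{for Newton's method}, because the scalar majorant equation attains it \cite{GT}. That example says nothing about other methods, which may use memory, extrapolation or random trial points. Indeed, for analytic functions of one variable, methods with memory reach any order below three from the same evaluations \cite{BWW}. Our question is whether \emph{any} method can obtain a better guarantee from the same hypotheses and the same number of evaluations of $(F,F')$.

For majorants given by power series with nonnegative coefficients beyond the linear term, which include the Lipschitz and Smale majorants, we show that none can, not even by a constant factor. Theorem~\ref{th:main} determines the exact minimax residual for \eqref{eq:cc} at a quasi-regular starting point. The Gauss-Newton method achieves it with suitable trust-region radii. Theorem~\ref{th:rob} shows that, under the Robinson condition, $t_*-t_k$ is the exact minimax distance to the solution set. Under Kantorovich's hypotheses, square quadratic systems in the $\ell_1$ norm already force this error on every deterministic method.

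The dimension of our hard problems grows with $k$, their norms are not Euclidean, and the majorant is restricted. We prove that the last two features are unavoidable. For some majorant functions, a slight overshoot beats the Gauss-Newton bound in every norm (Proposition~\ref{pr:counter}). In the critical case of Kantorovich's theorem, reducing the error bound by a factor $\eps$ takes exactly $\lceil\log_2(1/\eps)\rceil$ evaluations in the $\ell_1$ norm, whereas a new method needs only $\log_2\log_2(1/\eps)+O(1)$ in the Euclidean norm (Theorem~\ref{th:euc}).

The closest earlier lower bounds concern equations with a Lipschitz derivative and a constant regularity bound. Maistrovskii \cite{Ma} proved a local optimality property of Newton's method; see the account in \cite{WCX}, where minimax rates for scalar concave equations are found up to constants in the exponent. Yudin and Gasnikov \cite{YG} showed that the length of the damped phase of Nesterov's method \cite{Ne} is optimal up to a constant factor, for Euclidean norms and methods satisfying a span condition. They also describe a bound of Shi and Wang, again up to a constant factor, which includes the doubly logarithmic phase but imposes regularity only at the evaluated points. Exact results are known for fixed points of Lipschitz maps, see \cite{BCL,JR}. We know of no earlier result identifying a semi-local Newton bound with the exact minimax error.

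We use the resisting oracles of \cite{NY}, and the idea of hiding a chain of directions at random, as in \cite{CDHS}. The new ingredient is a splitting of the majorant function into terms that can only be discovered one at a time, with no loss in the majorant condition (Lemma~\ref{le:chain}). It was suggested by the fact that Newton's iteration for combinatorial equations generates trees in the order of their Strahler numbers \cite{EKL,PSS}.

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:pre} describes the methods, with regularity in Section~\ref{sec:reg} and the majorant condition in Section~\ref{sec:maj}. We state the main theorem in Section~\ref{sec:main} and prove it in Section~\ref{sec:proof}. Section~\ref{sec:spe} treats regular starting points, the Robinson condition, and the two cases where the method can be improved.

\subsection{Notation and auxiliary result}\label{sec:not}

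We write $B(x,r)$ and $B[x,r]$ for open and closed balls, and $d(x,W)$ for the distance from $x$ to a set $W$. The positive and negative parts of a number, or of a vector coordinatewise, are $a^+$ and $a^-$, so that $a=a^+-a^-$. The $\ell_1$-sum $H_0\oplus_1\dots\oplus_1H_k$ of normed spaces is their product, normed by the sum of the norms. For a differentiable real function $f$ we put
$$
e_f(t,s):=f(t+s)-f(t)-f'(t)s .
$$
Termwise differentiation gives the classical comparison principle for power series.

\begin{proposition}\label{pr:cauchy}
Let $p$ and $\hat p$ be power series in several variables, each coefficient of $p$ being bounded in absolute value by the corresponding coefficient of $\hat p$. If $\hat p$ converges near $\bar s$ and $|s_i|\le\bar s_i$ for all $i$, then $|\partial^\alpha p(s)|\le\partial^\alpha\hat p(\bar s)$ for every multi-index $\alpha$.
\end{proposition}

\section{Preliminary}\label{sec:pre}

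Fix $R\in(0,+\infty]$. A \emph{problem} consists of finite-dimensional normed spaces $X$ and $Y$, a nonempty closed convex set $C\subset Y$, a point $x_0\in X$ and a continuously differentiable map $F:B(x_0,R)\to Y$. The \emph{residual} at $x$ is $d(F(x),C)$.

\begin{definition}
A deterministic method with $k$ evaluations produces points $y_0,\dots,y_k\in B(x_0,R)$, where $y_j$ is an arbitrary function of $X,Y,C,x_0$ and of the pairs $(F(y_i),F'(y_i))$, $i<j$. Its output is $y_k$. A randomized method is a deterministic method drawn at random, independently of $F$.
\end{definition}

A method may depend on $k$ and on the scalar data introduced below. We compare all such methods with the following one.

\begin{algorithm}\label{alg}
\hfill\vspace{.2cm}

\noindent
{\sc Initialization.} Take radii $\Delta_0,\Delta_1,\ldots\ge0$ and set $j=0$.\\
{\sc Iterative step.} Let $d_j$ be a solution of least norm of
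$$
\min\{d(F(x_j)+F'(x_j)d,\,C):\ \|d\|\le\Delta_j\}.
$$
Set $x_{j+1}=x_j+d_j$, increase $j$ by one and repeat.
\end{algorithm}

This is the Gauss-Newton algorithm of \cite{BF,FGO,LN} with $h=d(\cdot,C)$, steps of least norm and a variable radius. It computes $x_k$ with $k$ evaluations. If the linearized inclusion has a solution of norm at most $\Delta_j$, then $d_j$ is a solution of least norm of that inclusion, and we call the step \emph{undamped}.

\subsection{Regularity}\label{sec:reg}

Let $D_C(x):=\{d\in X:F(x)+F'(x)d\in C\}$. We use the quasi-regularity of Li and Ng \cite{LN}, written in terms of the reciprocal of the bound function.

\begin{definition}
Let $\sigma:[0,R)\to\mathbb{R}$ be nonincreasing, with $\sigma_0:=\sigma(0)>0$. The point $x_0$ is quasi-regular with bound $1/\sigma$ if
\begin{equation}\label{eq:qr}
D_C(x)\ne\emptyset,\qquad \sigma(\|x-x_0\|)\,d(0,D_C(x))\le d(F(x),C)
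\end{equation}
for all $x\in B(x_0,R)$ such that $\sigma(\|x-x_0\|)>0$.
\end{definition}

\subsection{The majorant condition}\label{sec:maj}

The next definition is that of \cite{FGO}; see also \cite{FS}.

\begin{definition}
A twice differentiable $f:[0,R)\to\mathbb{R}$ is a majorant function for $F$ if
\begin{equation}\label{eq:maj}
\|F'(y)-F'(x)\|\le f'(\|x-x_0\|+\|y-x\|)-f'(\|x-x_0\|)
\end{equation}
whenever $\|x-x_0\|+\|y-x\|<R$, and
\begin{itemize}
\item[{\bf h1)}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is strictly increasing and convex.
\end{itemize}
\end{definition}

From now on $f$ satisfies {\bf h1} and {\bf h2}. Then $e_f(t,s)=\int_0^s(s-u)f''(t+u)\,du$ is nondecreasing in $t\ge0$ and in $s\ge0$. Integration along segments shows that \eqref{eq:maj} holds if $F$ is of class $C^2$ with $\|F''(x)\|\le f''(\|x-x_0\|)$, and that \eqref{eq:maj} implies
\begin{equation}\label{eq:taylor}
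\|F(x+d)-F(x)-F'(x)d\|\le e_f(t,s)\quad\text{if } \|x-x_0\|\le t,\ \|d\|\le s,\ t+s<R .
\end{equation}

Given $r_0>0$, let $\mathcal P(f,\sigma,r_0)$ be the class of all problems for which $f$ is a majorant function, $x_0$ is quasi-regular with bound $1/\sigma$, and $d(F(x_0),C)\le r_0$. To radii $\Delta_j$ we attach the scalar sequences
\begin{equation}\label{eq:rec}
t_0=0,\qquad t_{j+1}=t_j+\Delta_j,\qquad r_{j+1}=\big(r_j-\sigma(t_j)^+\Delta_j\big)^++e_f(t_j,\Delta_j),
\end{equation}
and we define
$$
V_k:=\inf\{r_k:\ \Delta_0,\dots,\Delta_{k-1}\ge0,\ t_k<R\}.
$$
The lower bounds use the following conditions, which are assumed only where stated.
\begin{itemize}
\item[{\bf c1)}] On $[0,R)$ we have $f'(t)=-1+\sum_{i\ge1}a_it^i$ and $\sigma(t)=\sigma_0-\sum_{i\ge1}b_it^i$, with $0\le b_i\le a_i$.
\item[{\bf c2)}] $R<+\infty$ and $f''$ is bounded on $[0,R)$.
\end{itemize}
Under {\bf c1} the series extend $f$ and $\sigma$ to $(-R,R)$. If {\bf c2} also holds, then $f$, $f'$ and $\sigma$ extend continuously to $[-R,R]$. Any decrease of $R$ ensures {\bf c2}. The extreme cases $b_i=0$ and $b_i=a_i$ correspond to a regular starting point and to the Robinson condition.

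\section{Optimality analysis for the Gauss-Newton method}\label{sec:main}

The main theorem says that the recursion \eqref{eq:rec} describes the best guarantee available to any method.

\begin{theorem}\label{th:main}
Let $k\ge1$.
\begin{itemize}
\item[{\bf i)}] For every problem in $\mathcal P(f,\sigma,r_0)$ and all radii with $t_k<R$, Algorithm~\ref{alg} satisfies
$$
\|x_j-x_0\|\le t_j,\qquad d(F(x_j),C)\le r_j,\qquad j=0,\dots,k .
$$
\item[{\bf ii)}] Assume {\bf c1} and {\bf c2}, and let $v<V_k$ and $\nu>0$. For every deterministic or randomized method with $k$ evaluations there is a problem in $\mathcal P(f,\sigma,r_0)$, with $C$ an orthant, on which
$$
\operatorname{Prob}\{d(F(y_k),C)\le v\}\le\nu .
$$
\end{itemize}
Consequently, under {\bf c1} and {\bf c2},
$$
\inf_{\text{methods}}\ \sup_{\mathcal P(f,\sigma,r_0)}\mathbb{E}\,d(F(y_k),C)=V_k ,
$$
and the infimum is unchanged if only Algorithm~\ref{alg} is allowed.
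\end{theorem}

\subsection{Proof of optimality}\label{sec:proof}

We first build maps whose nonlinear part is a sum of $k+1$ terms, each invisible on a certain subspace. We then make the terms invisible near these subspaces, and finally choose the subspaces at random. Condition {\bf c1} is assumed in all the lemmas of this section.

\begin{definition}
A chain consists of normed spaces $X$ and $Z$, a linear map $A:X\to Z$ with $\|A\|\le1$, and, for $j=0,\dots,k$, linear maps $Q_j:X\to X$, linear functionals $\ell_j$ on $X$ and unit vectors $w_j\in Z$, such that
\begin{equation}\label{eq:chain}
\|Q_0x\|\le\|x\|,\qquad |\ell_j(x)|+\|Q_{j+1}x\|\le\|Q_jx\|,\qquad x\in X,\quad j=0,\dots,k .
\end{equation}
Here and below $Q_{k+1}:=0$ and $w_{k+1}:=w_k$.
\end{definition}

Given a chain, put $S_j:=\sum_{i<j}\ell_i$, a functional of norm at most one. For $x\in B(0,R)$ define
\begin{align}
T_j(x)&:=\big[\sigma(S_j(x))-\sigma(S_{j+1}(x))\big]AQ_{j+1}x+e_f\big(S_j(x),\ell_j(x)\big)w_{j+1},\label{eq:T}\\
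\Phi(x)&:=r_0w_0-\sigma_0Ax+\sum_{j=0}^kT_j(x).\label{eq:Phi}
\end{align}
The second part of $T_j$ places the linearization error of step $j$ in a new direction. The first part weakens the derivative in all directions that remain to be explored. The next lemma shows that the majorant condition leaves room for both effects in full.

\begin{lemma}\label{le:chain}
Let $x\in B(0,R)$, $n\ge2$ and $u_1,\dots,u_n\in X$. Then
\begin{equation}\label{eq:split}
\sum_{j=0}^k\big\|T_j^{(n)}(x)[u_1,\dots,u_n]\big\|\le f^{(n)}(\|x\|)\,\|u_1\|\cdots\|u_n\| .
\end{equation}
Moreover, with $\mu_j(x):=|\ell_j(x)|+\|AQ_{j+1}x\|\le\|Q_jx\|$,
\begin{equation}\label{eq:small}
\|T_j(x)\|\le\tfrac12f''(\|x\|)\,\mu_j(x)^2,\qquad \|T_j'(x)\|\le3f''(\|x\|)\,\mu_j(x).
\end{equation}
\end{lemma}

\begin{proof}
For $s=(s_0,\dots,s_k)$ write $\Sigma_j=\sum_{i<j}s_i$ and
$$
\hat T_j(s):=\big[f'(\Sigma_{j+1})-f'(\Sigma_j)\big]\sum_{i>j}s_i+e_f(\Sigma_j,s_j).
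$$
Exchanging the order of summation gives
\begin{equation}\label{eq:tele}
\sum_{j=0}^k\hat T_j(s)=\sum_{i=0}^k\big[f'(\Sigma_i)+1\big]s_i+f(\Sigma_{k+1})-\sum_{j=0}^kf'(\Sigma_j)s_j=f(\Sigma_{k+1})+\Sigma_{k+1}.
\end{equation}
By {\bf c1}, the series $e_f(\Sigma_j,s_j)$ has nonnegative coefficients. So does $\sigma(\Sigma_j)-\sigma(\Sigma_{j+1})=\sum_ib_i(\Sigma_{j+1}^i-\Sigma_j^i)$, and its coefficients are at most those of $f'(\Sigma_{j+1})-f'(\Sigma_j)$.

For $u\in X$ define $\bar u\in\mathbb{R}^{k+1}$ by $\bar u_j=\|Q_ju\|-\|Q_{j+1}u\|$. By \eqref{eq:chain},
$$
|\ell_j(u)|\le\bar u_j,\qquad \|AQ_{j+1}u\|\le\sum_{i>j}\bar u_i,\qquad \sum_j\bar u_j\le\|u\| .
$$
Hence the product rule and Proposition~\ref{pr:cauchy} yield
$$
\big\|T_j^{(n)}(x)[u_1,\dots,u_n]\big\|\le\hat T_j^{(n)}(\bar x)[\bar u_1,\dots,\bar u_n].
$$
Summing over $j$ and using \eqref{eq:tele} proves \eqref{eq:split}.

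For $|t|\le\|x\|$, both $|f''(t)|$ and $|\sigma'(t)|$ are at most $\kappa:=f''(\|x\|)$. So the bracket in \eqref{eq:T} is at most $\kappa|\ell_j(x)|$ in absolute value, and its derivative has norm at most $2\kappa$. The coefficient of $w_{j+1}$ is at most $\kappa\ell_j(x)^2/2$ in absolute value, and its derivative
$$
\big[f'(S_{j+1}(x))-f'(S_j(x))\big]S_{j+1}-f''(S_j(x))\,\ell_j(x)\,S_j
$$
has norm at most $2\kappa|\ell_j(x)|$. These bounds give \eqref{eq:small}.
\end{proof}

For the remaining lemmas of this section we also assume {\bf c2}, and that $Z$ is an $\ell_1$-sum of $k+1$ Euclidean spaces. Let $|\cdot|_2$ be the norm of their orthogonal sum, and set
$$
\rho_j(x):=\big(\ell_j(x)^2+|AQ_{j+1}x|_2^2\big)^{1/2},\qquad\text{so that}\qquad \rho_j\le\mu_j\le\sqrt{k+2}\,\rho_j .
$$
The letter $c$ denotes constants that depend only on $k,f,\sigma,R$, and not on the chain or its dimension.

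\begin{lemma}\label{le:cut}
For each $\eps\in(0,1)$ there are $\delta\in(0,\eps)$ and a smooth $\chi:[0,\infty)\to[0,1]$ vanishing on $[0,\delta]$, both independent of the chain, with the following property. If $\chi_j:=\chi\circ\rho_j$ and
\begin{equation}\label{eq:Phie}
\Phi_\eps(x):=r_0w_0-(\sigma_0+\eps)Ax+(1-\eps)\sum_{j=0}^k\chi_j(x)T_j(x),
\end{equation}
then $f$ is a majorant function for $\Phi_\eps$ with $x_0=0$, and on $B(0,R)$
$$
\|\Phi_\eps-\Phi\|\le c\eps,\qquad \|\Phi_\eps'\|\le c,\qquad \sum_j\|\chi_j'\|\,\|T_j\|\le\eps .
$$
\end{lemma}

\begin{proof}
Fix a smooth $\zeta:\mathbb{R}\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For $\tau\in(0,\eps)$ let $\chi(\rho)=\zeta(\tau\ln(\rho/\tau))$ and $\delta=\tau e^{-1/\tau}$. Then $\chi=0$ on $[0,\delta]$, $\chi=1$ on $[\tau,\infty)$, $|\chi'(\rho)|\le c\tau/\rho$ and $|\chi''(\rho)|\le c\tau/\rho^2$. The function $\rho_j$ is the Euclidean norm of a linear map of norm at most one. Thus $\chi_j$ is smooth, $\|\chi_j'\|\le c\tau/\rho_j$ and $\|\chi_j''\|\le c\tau/\rho_j^2$. By \eqref{eq:small},
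$$
\|(\chi_jT_j)''-\chi_jT_j''\|\le c\tau f''(\|x\|),\qquad \|\chi_j'\|\,\|T_j\|\le c\tau,\qquad (1-\chi_j)\|T_j\|\le c\tau^2 .
$$
Since $0\le\chi_j\le1$, inequality \eqref{eq:split} now gives $\|\Phi_\eps''(x)\|\le(1-\eps)(1+c\tau)f''(\|x\|)$. Also $\|T_j\|,\|T_j'\|\le c$. All the claims follow for small $\tau$.
\end{proof}

Consider chains with common $X,Z,A$, indexed by the words $\omega=(\omega_0,\dots,\omega_k)\in\{1,\dots,N\}^{k+1}$. We call them a \emph{hidden family} if, for $j=0,\dots,k$,
\begin{itemize}
\item[{\bf a)}] $w_j$, $Q_j$ and (if $j\ge1$) $\ell_{j-1}$ depend only on $\omega_0,\dots,\omega_j$;
\item[{\bf b)}] for fixed $y\in X$ and $\omega_0,\dots,\omega_{j-1}$, the mean of $\|Q_jy\|$ over $\omega_j$ is at most $\|y\|/\sqrt N$.
\end{itemize}

\begin{lemma}\label{le:hide}
Apply a deterministic method with $k$ evaluations to the map $\Phi_\eps$ of a uniformly random member of a hidden family. Then $\|Q_ky_k\|<\delta$ with probability at least $1-(k+1)R/(\delta\sqrt N)$.
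\end{lemma}

\begin{proof}
Define $\tilde y_0,\dots,\tilde y_k$ by running the method with modified answers: at $\tilde y_j$ it receives the value and derivative of \eqref{eq:Phie} with the terms of index $i\ge j$ deleted. By {\bf a}, this truncated map depends only on $\omega_0,\dots,\omega_j$. By induction, $\tilde y_j$ depends only on $\omega_0,\dots,\omega_{j-1}$. By {\bf b} and Markov's inequality, with the stated probability we have $\|Q_j\tilde y_j\|<\delta$ for all $j\le k$. In that event, $\rho_i(\tilde y_j)\le\|Q_i\tilde y_j\|\le\|Q_j\tilde y_j\|<\delta$ for $i\ge j$. The deleted terms therefore vanish near $\tilde y_j$, the modified answers are the true ones, and $\tilde y_j=y_j$ for all $j$.
\end{proof}

We now specify the family. Let $Z$ have coordinates $z_{l,p}$ and $X$ have coordinates $x_{l,p,q}$, where $0\le l\le k$, and $p$ and $q$ are words in $\{1,\dots,N\}$ of lengths $l+1$ and $k-l$. Set
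\begin{equation}\label{eq:norms}
\|z\|=\sum_l\Big(\sum_pz_{l,p}^2\Big)^{1/2},\qquad \|x\|=\sum_{l,q}\Big(\sum_px_{l,p,q}^2\Big)^{1/2},\qquad (Ax)_{l,p}=\sum_qx_{l,p,q}.
\end{equation}
Given $\omega$, let $w_l$ be the coordinate vector of index $(l,\omega_0\dots\omega_l)$. For $j\le k$ let $Q_j$ keep the coordinates for which the concatenated word $pq$ begins with $\omega_0\dots\omega_j$, and set the others to zero. For $l\le j\le k$ let $m_{l,j}(x)$ be the sum of the coordinates of $(Q_j-Q_{j+1})x$ whose first index is $l$. Finally, put
$$
\ell_j:=\sum_{l\le j}m_{l,j}\quad(j<k),\qquad \ell_k:=0 .
$$
In a block $l\le j$, the vector $Q_jx$ involves a single $p$, so its norm there is an $\ell_1$ norm. This gives \eqref{eq:chain}. Property {\bf a} is clear. For {\bf b}, note that the $N$ values of $\omega_j$ select disjoint sets of words $p$ when $l\ge j$, and disjoint sets of words $q$ when $l<j$. The mean norm of the block is thus reduced by a factor at most $N^{-1/2}$ in the first case, by the Cauchy--Schwarz inequality, and at most $N^{-1}$ in the second. So this is a hidden family. The hard problems are
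\begin{equation}\label{eq:hard}
Y=Z\oplus_1X,\qquad C=\{y\in Y:y\le0\},\qquad x_0=0,\qquad F_\omega(x)=\big(\Phi_\eps(x),\,-x/\eps\big).
\end{equation}
The norms are monotone in the absolute values of the coordinates, so
\begin{equation}\label{eq:res}
d(F_\omega(x),C)=\|\Phi_\eps(x)^+\|+\|x^-\|/\eps .
\end{equation}

\begin{lemma}\label{le:member}
If $\eps$ is small enough, independently of $N$, the problems \eqref{eq:hard} belong to $\mathcal P(f,\sigma,r_0)$.
\end{lemma}

\begin{proof}
The initial residual is $r_0$, and Lemma~\ref{le:cut} gives the majorant condition. It remains to prove \eqref{eq:qr} at a point $x$ with $\bar\sigma:=\sigma(\|x\|)>0$.

Define $L:Z\to X$ by $(Lz)_{l,p,q}=z_{l,p}$ if $q=\omega_{l+1}\dots\omega_k$, and $(Lz)_{l,p,q}=0$ otherwise. This is an isometry that preserves nonnegativity, and $AL=I$. If $l\le j$ and $Q_j$ keeps a nonzero coordinate of $Lz$ in block $l$, then $pq=\omega$. Hence $\ell_j\circ L=0$ for all $j$, and
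$$
T_j'(x)L=\big[\sigma(S_j(x))-\sigma(S_{j+1}(x))\big]AQ_{j+1}L,
$$
where $AQ_{j+1}L$ is a coordinate projection. Proposition~\ref{pr:cauchy} and telescoping give
$$
\sum_j|\sigma(S_j(x))-\sigma(S_{j+1}(x))|\le\sigma_0-\bar\sigma .
$$
Therefore $\Phi_\eps'(x)L=-\Gamma+\Pi$, where $\Gamma$ is diagonal with entries at least $\bar\sigma+\eps$, and $\Pi$ collects the terms containing $\chi_j'$. By Lemma~\ref{le:cut}, $\|\Pi\|\le\eps$.

Let $b=\Phi_\eps(x)+\Phi_\eps'(x)x^-$. The map $z\mapsto\Gamma^{-1}(b+\Pi z)^+$ is a contraction. Its fixed point satisfies $z\ge0$ and $(\bar\sigma+\eps)\|z\|\le\|b^+\|+\eps\|z\|$. For $d=x^-+Lz$ we obtain
$$
x+d\ge0,\qquad \Phi_\eps(x)+\Phi_\eps'(x)d=(b+\Pi z)-(b+\Pi z)^+\le0,
$$
so $d\in D_C(x)$. Moreover,
$$
\bar\sigma\|d\|\le\sigma_0\|x^-\|+\|b^+\|\le\|\Phi_\eps(x)^+\|+(\sigma_0+c)\|x^-\| .
$$
By \eqref{eq:res}, this proves \eqref{eq:qr} when $1/\eps\ge\sigma_0+c$.
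\end{proof}

\begin{lemma}\label{le:value}
Let $0\le v<V_k$. If $\eps$ is small enough, independently of $N$, then $d(F_\omega(x),C)>v$ for all $\omega$ and all $x\in B(0,R)$ with $\|Q_kx\|<\eps$.
\end{lemma}

\begin{proof}
Let $M$ be the compact set of arrays $m=(m_{l,j})_{0\le l\le j\le k}$ with $\sum|m_{l,j}|\le R$. For $m\in M$ put $\Delta_j=\sum_{l\le j}m_{l,j}$, $t_j=\sum_{i<j}\Delta_i$, $E_0=r_0$, $E_{j+1}=e_f(t_j,\Delta_j)$, and
$$
\Theta(m):=\sum_{l=0}^k\Big(E_l-\sum_{j=l}^k\sigma(t_j)m_{l,j}\Big)^+ .
$$
This function is continuous on $M$ and does not depend on $N$ or $\eps$. The array $m(x)=(m_{l,j}(x))$ lies in $M$. Telescoping the brackets in \eqref{eq:T} shows that the coordinate of $\Phi(x)$ along $w_l$ is $E_l-\sum_{j\ge l}\sigma(t_j)m_{l,j}(x)$. Hence $\|\Phi(x)^+\|\ge\Theta(m(x))$.

Let $M_0$ be the set of $m\in M$ with $m\ge0$ and $m_{l,k}=0$ for all $l$. For $m\in M_0$ define
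$$
\Theta_j:=\sum_{l\le j}\Big(E_l-\sum_{i=l}^{j-1}\sigma(t_i)m_{l,i}\Big)^+ .
$$
Then $\Theta_0=r_0$, $\Theta_k=\Theta(m)$ and $\Theta_{j+1}\ge(\Theta_j-\sigma(t_j)^+\Delta_j)^++e_f(t_j,\Delta_j)$. Comparison with \eqref{eq:rec} gives $\Theta(m)\ge V_k$ if $t_k<R$, and by continuity on all of $M_0$.

Now suppose that $d(F_\omega(x),C)\le v$ and $\|Q_kx\|<\eps$. By \eqref{eq:res}, $\|x^-\|\le v\eps$, so $m(x)$ is within $\ell_1$-distance $(v+1)\eps$ of $M_0$. Uniform continuity of $\Theta$ and Lemma~\ref{le:cut} give
$$
v\ge\|\Phi_\eps(x)^+\|\ge\Theta(m(x))-c\eps\ge V_k-o(1)\qquad(\eps\to0),
$$
uniformly in $N$, $\omega$ and $x$. This is impossible for small $\eps$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:main}]
We prove {\bf i} by induction on $j$. The optimal value in step $j$ of Algorithm~\ref{alg} is at most $(r_j-\sigma(t_j)^+\Delta_j)^+$. Indeed, if $\sigma(t_j)\le0$, take $d=0$. Otherwise \eqref{eq:qr} provides $\bar d\in D_C(x_j)$ with $\|\bar d\|\le r_j/\sigma(t_j)$. Take $d=\lambda\bar d$ with $\lambda=\min\{1,\sigma(t_j)\Delta_j/r_j\}$; by convexity its value is at most $(1-\lambda)r_j$. Now \eqref{eq:taylor} gives $d(F(x_{j+1}),C)\le r_{j+1}$, and clearly $\|x_{j+1}-x_0\|\le t_{j+1}$.

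For {\bf ii} we may assume $v\ge0$. Choose $\eps$ as in Lemmas~\ref{le:member} and~\ref{le:value}, then $\delta$ as in Lemma~\ref{le:cut}, and then $N$ with $(k+1)R/(\delta\sqrt N)\le\nu$. Apart from $\Phi_\eps$, nothing in \eqref{eq:hard} depends on $\omega$. By Lemmas~\ref{le:hide} and~\ref{le:value}, a deterministic method reaches a residual at most $v$ for at most a fraction $\nu$ of the words $\omega$. Averaging over the choices of a randomized method gives one $\omega$ for which it does so with probability at most $\nu$.
\end{proof}

\section{Special cases}\label{sec:spe}

We now compute the optimal guarantee in the two standard settings. Under the Robinson condition we also obtain the optimal distance to the solution set, using square systems of equations as hard problems. We then examine the role of the norm and of condition {\bf c1}.

\subsection{Optimality result for regular starting point}

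At a regular point in the sense of \cite{BF}, condition \eqref{eq:qr} holds on some ball with a constant $\sigma=1/\beta$. The starting point in \eqref{eq:hard} is regular in that sense, because $F_\omega'(0)$ maps positive vectors into the interior of $C$. For a Lipschitz derivative, Theorem~\ref{th:main} takes the following form, with no smallness assumption on $r_0$.

\begin{theorem}\label{th:reg}
Let $f(t)=Kt^2/2-t$, $\sigma\equiv1/\beta$ and $2\beta r_0\le R<+\infty$. Define
$$
\theta_0=K\beta^2r_0,\qquad \theta_{j+1}=\begin{cases}\theta_j-1/2,&\theta_j\ge1,\\ \theta_j^2/2,&\theta_j\le1.\end{cases}
$$
The minimax residual on $\mathcal P(f,\sigma,r_0)$ after $k$ evaluations, for deterministic and for randomized methods, is $\theta_k/(K\beta^2)$. Algorithm~\ref{alg} with $\Delta_j=\min\{\theta_j,1\}/(K\beta)$ attains it for all $k$ simultaneously.
\end{theorem}

\begin{proof}
In the variables $\theta=K\beta^2r$ and $u=K\beta\Delta$, one step of \eqref{eq:rec} sends $\theta$ to $(\theta-u)^++u^2/2$. This is nondecreasing in $\theta$ and is minimized at $u=\min\{\theta,1\}$. Hence $K\beta^2r_k\ge\theta_k$ for all radii, with equality for the stated ones. These are admissible, since $\theta_j-\theta_{j+1}\ge u_j/2$ gives $t_k<2\beta r_0$. Apply Theorem~\ref{th:main}.
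\end{proof}

Polyak and Tremba \cite{PT} obtained the same recursion as an upper bound for a damped Newton method for equations; see also \cite{Ne}.

\subsection{Optimality result under the Robinson condition}\label{sec:rob}

Let $C$ be a closed convex cone. The \emph{Robinson condition} holds at $x$ with constant $\beta$ if for each $y\in Y$ there is $d$ with $F'(x)d\in y+C$ and $\|d\|\le\beta\|y\|$. Suppose that it holds at $x_0$ with constant $\beta_0$, and that $f$ is a majorant function for $F$. Put
$$
\psi(t):=r_0-t/\beta_0+f(t)+t,\qquad \sigma:=-\psi' .
$$
By Robinson's perturbation theorem \cite{Rob}, the condition then holds at $x$ with constant $1/\sigma(\|x-x_0\|)$ whenever this number is positive, and \eqref{eq:qr} follows; see \cite[Section~4.2]{FGO}.

We assume that $\psi$ has a smallest zero $t_*\in(0,R)$. In this section $\{t_j\}$ denotes the Newton sequence
$$
t_0=0,\qquad t_{j+1}=n_\psi(t_j),\qquad n_\psi(t):=t-\psi(t)/\psi'(t).
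$$
On $[0,t_*)$ we have $\psi>0$ and $\psi'<0$, and $t_j$ increases to $t_*$ with $t_*-t_{j+1}\le(t_*-t_j)/2$; see \cite[Section~2.2]{FGO}. The map $n_\psi$ is nondecreasing there, since $n_\psi'=\psi\psi''/(\psi')^2$. Note also that $\psi(t_{j+1})=e_f(t_j,t_{j+1}-t_j)$.

Item {\bf i} below is the known upper bound \cite{FGO,LN}. The other two items are its converse.

\begin{theorem}\label{th:rob}
Let $k\ge1$, and let $\mathcal R$ be the class of problems with majorant function $f$ and $d(F(x_0),C)\le r_0$ that satisfy the Robinson condition at $x_0$ with constant $\beta_0$.
\begin{itemize}
\item[{\bf i)}] On $\mathcal R$, the undamped Gauss-Newton iterates converge to a solution $x_*$ of \eqref{eq:cc}, with $\|x_*-x_k\|\le t_*-t_k$ and $d(F(x_k),C)\le\psi(t_k)$.
\item[{\bf ii)}] Assume {\bf c1}. Let $X=Y$ be either the space $\ell_1$ of dimension $(k+1)2^{k+1}$, or the $\ell_1$-sum of $k+1$ Euclidean spaces of dimension $k+2$. Let $C=\{0\}$ and $x_0=0$. For every deterministic method with $k$ evaluations there is an analytic $F$ with
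$$
\|F(0)\|=r_0,\qquad F'(0)=-I/\beta_0,\qquad \|F^{(n)}(x)\|\le f^{(n)}(\|x\|)\quad(n\ge2),
$$
hence a problem in $\mathcal R$, for which
\begin{equation}\label{eq:lower}
d(y_k,F^{-1}(0))\ge t_*-t_k,\qquad \|F(y_k)\|\ge\psi(t_k).
\end{equation}
\item[{\bf iii)}] Assume {\bf c1} and {\bf c2}, and let $\nu>0$. For every randomized method with $k$ evaluations there is a problem in $\mathcal R$, with $X=Y$ and $C=\{0\}$, on which both inequalities \eqref{eq:lower} hold up to an additive error $\nu$, with probability at least $1-\nu$.
\end{itemize}
\end{theorem}

The proof uses a scalar lemma. For $s=(s_0,\dots,s_k)$ put $\Sigma_j=\sum_{i<j}s_i$, $E_0=r_0$, $E_{j+1}=e_f(\Sigma_j,s_j)$, and
$$
\phi_j(s):=E_j-\sigma(\Sigma_j)s_j\quad(j<k),\qquad \phi_k(s):=E_k-\sigma(\Sigma_k)s_k+E_{k+1}.
$$
Since $e_\psi=e_f$, induction gives
\begin{equation}\label{eq:partial}
\sum_{i\le j}\phi_i=\psi(\Sigma_j)+\psi'(\Sigma_j)s_j\quad(j<k),\qquad \sum_{i\le k}\phi_i=\psi(\Sigma_{k+1}).
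\end{equation}

\begin{lemma}\label{le:scalar}
Assume {\bf c1} and let $\sum|s_j|<R$, with equality allowed if {\bf c2} holds.
\begin{itemize}
\item[{\bf i)}] If $\phi_j(s)=0$ for all $j$, then $|s_k|\ge t_*-t_k$.
\item[{\bf ii)}] If $s_k=0$, then $\sum_j|\phi_j(s)|\ge\psi(t_k)$.
\end{itemize}
\end{lemma}

\begin{proof}
In case {\bf i}, \eqref{eq:partial} gives $\Sigma_j=t_j$ for $j\le k$, and $\psi(t_k+s_k)=0$. Since $t_k\ge t_*/2$, the inequality $|s_k|<t_*-t_k$ would put $t_k+s_k$ in $(0,t_*)$, where $\psi>0$.

For {\bf ii}, suppose that $\eta:=\sum|\phi_j|<\psi(t_k)$. Let $J\le k$ be the first index with $s_J\le0$. We begin by showing that $\Sigma_J<t_*$. For $j\le k$ define $u_j\in[t_j,t_*)$ by $\psi(u_j)=\psi(t_j)-\eta$. Convexity of $\psi$ gives $u_{j+1}-u_j\ge t_{j+1}-t_j$, and therefore $e_f(u_j,u_{j+1}-u_j)\ge\psi(t_{j+1})$. Suppose that $j<J$, $\Sigma_j\le u_j$ and $\Sigma_{j+1}>u_{j+1}$. Then \eqref{eq:partial} and convexity yield
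\begin{align*}
\sum_{i\le j}\phi_i&<\psi(\Sigma_j)+\psi'(\Sigma_j)(u_{j+1}-\Sigma_j)\le\psi(u_j)+\psi'(u_j)(u_{j+1}-u_j)\\
&=\psi(u_{j+1})-e_f(u_j,u_{j+1}-u_j)\le-\eta,
\end{align*}
which is impossible. By induction $\Sigma_J\le u_J<t_*$. Thus $\sigma(\Sigma_J)>0$ and $\phi_J\ge E_J$.

Next let $\Theta_j=E_j+\sum_{i<j}\phi_i^+$. Then $\Theta_0=r_0$, $\Theta_J\le\eta$, and
$$
\Theta_{j+1}\ge\big(\Theta_j-\sigma(\Sigma_j)s_j\big)^++e_f(\Sigma_j,s_j),\qquad j<J .
$$
Define $v_0=0$ and $v_{j+1}=\min\{v_j+s_j,\,n_\psi(v_j)\}$ for $j<J$. Monotonicity of $n_\psi$ gives $0\le v_j\le\min\{\Sigma_j,t_j\}$. Moreover,
$$
\psi(v_{j+1})=\big(\psi(v_j)-\sigma(v_j)s_j\big)^++e_f(v_j,v_{j+1}-v_j).
$$
By the monotonicity of $\sigma$ and $e_f$, induction gives $\psi(v_j)\le\Theta_j$. Hence $\eta\ge\psi(v_J)\ge\psi(t_k)$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:rob}]
For {\bf i}, apply Theorem~\ref{th:main} with $\Delta_j=t_{j+1}-t_j$. Then $r_j=\psi(t_j)=\sigma(t_j)\Delta_j$, so all the steps are undamped. Their lengths are at most $\Delta_j$, and the residuals tend to zero.

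For {\bf ii} and {\bf iii} we use chains with $X=Z=H_0\oplus_1\dots\oplus_1H_k$ and $A=I$. In them $w_j\in H_j$, the functional $\ell_j$ depends only on the component in $H_j$, $\ell_j(w_j)=1$, and $\ell_j\circ Q_i$ equals $\ell_j$ for $i\le j$ and $0$ for $i>j$. For such a chain, \eqref{eq:T} and \eqref{eq:Phi} give $\ell_j(\Phi(x))=\phi_j(s)$, where $s_i=\ell_i(x)$. Hence
\begin{equation}\label{eq:reduce}
\|\Phi(x)\|\ge\sum_j\big|\phi_j(\ell_0(x),\dots,\ell_k(x))\big| .
\end{equation}

In {\bf ii}, each $H_l$ is either $\ell_1$ of dimension $2^{k+1}$ or Euclidean of dimension $k+2$. Any vector of a Euclidean space is annihilated by an orthogonal projection onto a hyperplane. Any vector $a$ of an even-dimensional $\ell_1$ space is annihilated by a projection of norm one onto half of the coordinates. To see this, group the coordinates in pairs, order each pair so that $|a_1|\le|a_2|$, and use $(\xi_1,\xi_2)\mapsto(\xi_1-(a_1/a_2)\xi_2,\,0)$, with $0/0=0$.

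We construct the chain while the method runs. Start with $P_{-1,l}=I$ on $H_l$. When the method produces $y_j$, with components $y_j^l$, do the following for each $l\ge j$. Choose a projection $\pi$ of the above kind, in the range of $P_{j-1,l}$, that annihilates $P_{j-1,l}y_j^l$, and put $P_{j,l}=\pi P_{j-1,l}$. The dimensions ensure that $P_{j,l}$ is a nonzero projection, of norm one. Let $Q_j$ act as $P_{j,l}$ on $H_l$ for $l\ge j$, and as zero on the other blocks. Choose a unit vector $w_j$ in the range of $P_{j,j}$ and a functional $w_j^*$ of norm one on $H_j$ with $w_j^*(w_j)=1$, and put $\ell_j(x)=w_j^*(P_{j,j}x^j)$. If $j<k$, answer with the value and derivative at $y_j$ of
$$
x\mapsto r_0w_0-\sigma_0x+\sum_{i<j}T_i(x),
$$
which involves only objects already chosen.

After stage $k$ we have a chain of the required form, and we take $F=\Phi$. Lemma~\ref{le:chain} gives the stated properties of $F$. Since $Q_iy_j=0$ for $i\ge j$, \eqref{eq:small} shows that every answer was equal to $(F(y_j),F'(y_j))$. So $y_k$ is the output of the method on $F$, and $\ell_k(y_k)=0$. By \eqref{eq:reduce} and Lemma~\ref{le:scalar}, $\|F(y_k)\|\ge\psi(t_k)$, and every zero $x$ of $F$ satisfies $\|x-y_k\|\ge|\ell_k(x)|\ge t_*-t_k$.

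For {\bf iii}, take $X=Z$ with the first norm in \eqref{eq:norms}, and the same vectors $w_j$ as in Section~\ref{sec:proof}. Let $\ell_j$ be the coordinate along $w_j$. Let $Q_j$ keep the coordinates $z_{l,p}$ with $l\ge j$ and $p$ beginning with $\omega_0\dots\omega_j$. As before, this is a hidden family. The map $F=\Phi_\eps$ defines a problem in $\mathcal R$, because $F'(0)=-(\sigma_0+\eps)I$, and it satisfies \eqref{eq:reduce} up to an error $c\eps$. Now use Lemma~\ref{le:scalar} and the compactness of $\{s:\sum|s_j|\le R\}$. If $\eps<\nu/2$ is small enough, independently of $N$, then every zero $x$ of $F$ has $|\ell_k(x)|\ge t_*-t_k-\nu/2$, and every $y$ with $|\ell_k(y)|<\eps$ has $\|F(y)\|\ge\psi(t_k)-\nu$. Since $|\ell_k(y_k)|\le\|Q_ky_k\|$, Lemma~\ref{le:hide} with $N$ large and averaging complete the proof.
\end{proof}

\begin{remark}
Take $\beta_0=1$, $r_0=\xi$, $R=+\infty$ and $f(t)=Kt^2/2-t$, with $2K\xi\le1$. These are Kantorovich's hypotheses, and the map in item {\bf ii} is a quadratic polynomial. Let $t_{**}$ be the larger zero of $\psi$ and $\theta=t_*/t_{**}$. The bounds of Gragg and Tapia \cite{GT},
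$$
t_*-t_k=(t_{**}-t_*)\frac{\theta^{2^k}}{1-\theta^{2^k}}\quad(2K\xi<1),\qquad t_*-t_k=2^{1-k}\xi\quad(2K\xi=1),
$$
are therefore optimal among all deterministic methods. By item {\bf iii}, they are also optimal among randomized methods on any ball of finite radius $R>t_*$.
\end{remark}

\begin{remark}
Take $\beta_0=1$, $r_0=\xi$, $R=1/\gamma$ and $f(t)=t/(1-\gamma t)-2t$, with $\xi\gamma\le3-2\sqrt2$. The map in item {\bf ii} is rational and satisfies $\|F'(0)^{-1}F^{(n)}(0)/n!\|\le\gamma^{n-1}$ for $n\ge2$. So Newton's method is exactly optimal among deterministic methods on the class of analytic maps in Smale's theorem, in its sharp form \cite{Wang}.
\end{remark}

\subsection{Two cases in which the method can be improved}

In a Euclidean space, a zero at almost the largest distance allowed by Kantorovich's theorem must lie close to the ray of the first Newton step. One evaluation on that ray can then replace the whole linear phase. Doubling the Newton step is a classical device at singular zeros \cite{Gr}, and the subproblem \eqref{eq:lambda} below resembles that of the LP-Newton method \cite{FFH}. The point here is that the bound is uniform over the class.

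\begin{theorem}\label{th:euc}
Let $X$ be Euclidean, $C=\{0\}$ and $F'(x_0)$ invertible. Suppose that $F'(x_0)^{-1}F'$ is $K$-Lipschitz on $B(x_0,R)$, and that $\xi:=\|F'(x_0)^{-1}F(x_0)\|$ satisfies $0<2K\xi\le1$ and $2\xi<R$. There is a deterministic method, not using $K$, whose output after $k\ge4$ evaluations satisfies
$$
\|y_k-x_*\|\le2\xi\cdot2^{-2^{k-4}}
$$
for a zero $x_*$ of $F$. If $2K\xi=1$ and $\dim X\ge2k+2$, no deterministic method guarantees an error below $4\xi\cdot2^{-2^{k+1}}$.
\end{theorem}

\begin{proof}
After the evaluation at $x_0$, replace $F$ by $x\mapsto F'(x_0)^{-1}F(x_0+2\xi x)/(2\xi)$. We may thus assume that $x_0=0$, $F'(0)=I$, $F(0)=-e/2$ with $\|e\|=1$, and that $F'$ is $1$-Lipschitz. By Theorem~\ref{th:rob} there is a zero $x_*\in B[0,1]$.

The method evaluates at $e$ and computes the least $\lambda\ge0$ for which some $z$ satisfies the convex constraints
\begin{equation}\label{eq:lambda}
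\|z\|\le1,\qquad \|z-e\|\le\lambda,\qquad \|F(e)+F'(e)(z-e)\|\le\lambda^2/2 .
\end{equation}
If $\lambda=0$, then $e$ is a zero. Otherwise the method runs Newton's iteration $\{z_j\}$ from $z_0=(1-3\lambda/2)^+e$, so that $y_k=z_{k-2}$.

Put $\rho=\|x_*\|$, $\delta=1-\rho$ and $\kappa=\rho-\langle x_*,e\rangle$. Then $\|x_*-ae\|^2=(\rho-a)^2+2a\kappa$ for all $a$. Taylor's formula at $0$ gives $\|x_*-e/2\|\le\rho^2/2$, so
$$
\kappa\le\frac{\rho^4}4-\Big(\rho-\frac12\Big)^2=\frac{\delta^2}2\Big(\frac{\rho^2}2+\rho-\frac12\Big)\le\frac{\delta^2}2 .
$$
Consequently
\begin{equation}\label{eq:ray}
\|x_*-ae\|^2\le(\rho-a)^2+\delta^2,\qquad 0\le a\le1 .
\end{equation}
Taking $z=x_*$ in \eqref{eq:lambda} shows that $\lambda\le\|x_*-e\|\le\sqrt2\,\delta$. Conversely, let $z$ satisfy \eqref{eq:lambda} and put $\delta_z=1-\|z\|\in[0,\lambda]$. Taylor's formula at $e$ gives $\|F(z)\|\le\lambda^2$. Since $\|F'(x)-I\|\le\|x\|$,
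$$
\|F(z)\|\ge\Big(1-\frac{\|z\|+\rho}2\Big)\|z-x_*\|\ge\frac{(\delta+\delta_z)(\delta-\delta_z)}2\ge\frac{\delta^2-\lambda^2}2 .
$$
So $\delta\le\sqrt3\,\lambda$. If $\lambda>0$, it follows that $\delta>0$ and that $1-\|z_0\|=u\delta$ with $\sqrt3/2\le u\le3/\sqrt2$.

In the open unit ball $\|F'(x)^{-1}\|\le1/(1-\|x\|)$, so there
$$
\|z_{j+1}-x_*\|\le\frac{\|z_j-x_*\|^2}{2(1-\|z_j\|)} .
$$
Let $\eps_j=\|z_j-x_*\|/\delta$. By \eqref{eq:ray}, $\eps_1\le u/2+1/u-1\le3/5$. Since $1-\|z_j\|\ge(1-\eps_j)\delta$, the iterates stay in the open ball and $\eps_{j+1}\le\eps_j^2/(2(1-\eps_j))$ for $j\ge1$. Thus $\eps_2<1/2$ and $\eps_{j+1}\le\eps_j^2$ for $j\ge2$, which proves the upper bound.

The lower bound is a standard argument, compare \cite{ASS,NY}. By scaling, let $K=1$ and $\xi=1/2$. When the method produces $y_j$, choose a unit vector $u_j$ orthogonal to $y_0,\dots,y_j$ and to $u_0,\dots,u_{j-1}$. The value and derivative at $y_j$ of
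$$
F(x)=x-\frac12u_0-\frac12\sum_{i<k}\langle u_i,x\rangle^2u_{i+1}
$$
depend only on $u_0,\dots,u_j$, so this construction is consistent. The derivative is $1$-Lipschitz. The unique zero has $\langle u_k,x_*\rangle=2\cdot2^{-2^{k+1}}$, while $\langle u_k,y_k\rangle=0$.
\end{proof}

Finally, condition {\bf c1} cannot be omitted from Theorem~\ref{th:rob}.

\begin{proposition}\label{pr:counter}
Let $\beta_0=r_0=1$ and $R=2$. There is a function $f$ satisfying {\bf h1} and {\bf h2}, for which $t_*$ exists, and a deterministic method with two evaluations such that, on the whole class $\mathcal R$,
$$
d(F(y_2),C)\le0.99\,\psi(t_2),\qquad d(y_2,F^{-1}(C))\le0.99\,(t_*-t_2).
$$
\end{proposition}

\begin{proof}
For small $\delta>0$ let $f''$ be continuous and nondecreasing, equal to $2\delta$ on $[0,1]$ and to $1$ on $[1+\delta^2,2)$. All terms $o(1)$ refer to $\delta\to0$ and are uniform over $\mathcal R$. We have $t_1=1$, $\psi(1)=\delta$ and $t_2=1+(1+o(1))\delta$. The zero $t_*$ exists, and both $\psi(t_2)$ and $t_*-t_2$ equal $(1/2+o(1))\delta^2$.

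Let $x_0=0$, and let $x_1$ be the first undamped iterate, so that $\|x_1\|\le1$ and $d(F(x_1),C)\le\delta$. Make the second evaluation at $y=(1+\delta/20)x_1$. Output $z=x_1+d$, where $d$ has least norm subject to $F(y)+F'(y)(z-y)\in C$.

Put $G(x)=F(x)-F(y)-F'(y)(x-y)$. By \eqref{eq:maj}, $G'$ is $1$-Lipschitz on $B(0,2)$ and $2\delta$-Lipschitz on $B[0,1]$. In particular, $\|G(x_1)\|\le\delta^2/800$ and $\|G'(x_1)\|\le\delta/20$. The Robinson condition holds at $y$ with constant $1+o(1)$, so $\|d\|\le(1+o(1))\delta$. Consider
$$
z_1=z+\frac\delta{20}x_1=y+d,\qquad z_2=z-\frac\delta2x_1,\qquad\text{so that}\qquad z=\frac{10}{11}z_1+\frac1{11}z_2 .
$$
Expansion at $y$ gives $\|G(z_1)\|\le(1/2+o(1))\delta^2$. The point $z_2$ is within $(3/2+o(1))\delta$ of $x_1$, and within $(1/2+o(1))\delta$ of some $p\in B[0,1]$. Expanding from $x_1$ to $p$, and then from $p$ to $z_2$, we obtain
$$
\|G(z_2)\|\le\Big(\frac1{800}+\frac3{40}+\frac18+o(1)\Big)\delta^2=\Big(\frac{161}{800}+o(1)\Big)\delta^2 .
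$$
The error of linear interpolation of $G$ at $z$ is at most $\|z-z_1\|\,\|z-z_2\|/2\le\delta^2/80$. Hence, for small $\delta$,
$$
d(F(z),C)\le\|G(z)\|\le\Big(\frac5{11}+\frac{161}{8800}+\frac1{80}+o(1)\Big)\delta^2\le0.49\,\delta^2 .
$$
Now apply item {\bf i} of Theorem~\ref{th:rob} at the starting point $z$, with majorant $t^2/2-t$ and Robinson constant $1+o(1)$. It gives $d(z,F^{-1}(C))\le(0.49+o(1))\delta^2$. Both claims follow for small $\delta$.
\end{proof}

\end{document}
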